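# Normalized Gradient Descent on Two-Layer Networks Converges Linearly for Every Step-Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient descent is known to reduce the exponential loss of a two-layer network at a linear rate when the data are linearly separable, the activation is smooth and the step-size is small. For large step-sizes, the known guarantee concerns the best iterate of a run started at zero. We prove that the last iterate converges linearly, with the optimal exponent, for every step-size, initialization and width. The activation may be non-smooth, as leaky-ReLU is. For a fixed margin $\gamma$, the bound holds after a number of steps polynomial in the sample size, of degree $\tilde O(1/\gamma)$. We show that degree $\Omega(1/\sqrt\gamma)$ is necessary. The proof replaces the descent lemma by a Hilbert-transform estimate over all time scales. The same estimate gives linear convergence on data that are not linearly separable, for ReLU and its usual smooth variants, once an iterate of large enough norm interpolates with a margin.

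## 1 Introduction

### 1.1 Motivation

Classifiers are commonly trained with losses that reach their infimum only at infinity. Such a loss flattens as training proceeds, and gradient descent (GD) with a fixed step-size slows down. Normalized GD compensates by using the step-size $\eta/F(w_t)$, where $F$ is the training loss.

Taheri and Thrampoulidis (2023) proved that this method converges linearly on two-layer networks. Their main theorem assumes $\mu F\le\|\nabla F\|\le hF$ and $\|\nabla^2F\|\le HF$, and that $F$ grows by at most a factor $C$ within a step. It states that

$$F(w_T)\le\Big(1-\frac{\eta\mu^2}{2}\Big)^TF(w_0)\qquad\text{if}\quad \eta\le\frac{\mu^2}{HCh^2}. \tag{1}$$

The Hessian condition excludes leaky-ReLU, which is the activation used in their experiments. The restriction on $\eta$ caps the rate.

Zhang et al. (2025) removed both restrictions at the price of a weaker conclusion. Starting from $w_0=0$, *some* iterate among the first $T$ has loss at most about $\exp(-\eta\mu^2T/4)$, in our normalization. With large steps the loss is not monotone, so this does not show that $F(w_T)$ converges. We ask whether it does, at what rate, and after how many steps.

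### 1.2 Contributions

In Section 2.1 we give conditions, none of which involves a Hessian, under which

$$F(w_T)\le e^{-(1-\varepsilon)\eta\mu^2T}F(w_0)\qquad\text{for all }\eta>0,\text{ all }w_0\text{ and all }T\ge T_0(\varepsilon).$$

In Section 2.2 we verify them for two-layer networks on linearly separable data, with the same $\mu$ as in (1). The burn-in time $T_0$ does not depend on the step-size, initialization, width or dimension.

| | Step-size | Iterate | Start | Leaky-ReLU | Exponent | Burn-in |
|---|---|---|---|---|---|---|
| Taheri–Thrampoulidis | small | last | any | no | $\eta\mu^2T/2$ | none |
| Zhang et al. | any | best | zero | yes | $\eta\mu^2T/4$ | $O(\gamma^{-2})$ |
| Theorem 3 | any | last | any | yes | $(1-\varepsilon)\eta\mu^2T$ | $n^{\tilde O(1/(\varepsilon\gamma))}$ |
| Proposition 4 | any | best | zero | yes | $\eta\mu^2T/2$ | $O(\gamma^{-2})$ |

In Section 2.3 we show that the exponent of Theorem 3 is optimal. We also show that any theorem of this generality needs a burn-in of $n^{\Omega(1/\sqrt\gamma)}$ steps.

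In Section 2.4 we drop linear separability. We prove that the margin of an interpolating iterate of large norm is essentially kept forever. This yields linear convergence for a fixed ReLU network from a large random initialization.

### 1.3 Prior Works

Normalized GD was analyzed for linear models by Nacson et al. (2019) and Ji and Telgarsky (2021). Vaswani et al. (2026) extend the analysis of smooth two-layer networks to steepest descent, RMSProp and Adam, again through a descent lemma.

Large constant step-sizes for logistic regression were studied by Wu et al. (2024), with sharper bounds by Crawshaw and Liu (2026), Gong and Li (2026) and Musat and Boumal (2026). For two-layer networks, Cai et al. (2024) and Emmanouilidis et al. (2026) obtain polynomial rates. Un-normalized GD on a smooth model becomes a descent method once the loss is small. Normalized GD need not have such a stable phase, because its steps do not shrink. The result closest to ours is Theorem 4.1 of Zhang et al. (2025), described above.

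Lyu and Li (2020) showed that the normalized margin of a homogeneous network is nearly monotone after interpolation, for gradient flow and for GD on smooth models. Cai et al. (2024) treat smooth nearly homogeneous models. For non-smooth networks in discrete time, Schechtman and Schreuder (2025) characterize the limit directions of constant-step GD under the assumption that the normalized margin stays positive. Theorem 7 proves this type of stability for normalized GD in our setting.

Subgradient methods on non-smooth non-convex functions are usually analyzed through a chain rule along limiting curves (Davis et al. 2020; Bolte and Pauwels 2021). Chzhen and Schechtman (2026) study rates for semialgebraic functions. Our Lemma 9 is a dimension-free quantitative substitute for that chain rule. Comparing an iterate with earlier ones is familiar from convex last-iterate analysis (Shamir and Zhang 2013). Summing deviations from linearity over scales is familiar from quantitative differentiation (Jones 1990).

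### Notation

We write $\|\cdot\|$ for the Euclidean norm and $s_+=\max(s,0)$. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants unless stated otherwise. The notation $\tilde O$ hides logarithmic factors. A function $f$ is *homogeneous* if $f(rw)=rf(w)$ for all $r\ge0$.

### 1.4 Problem Setup

Given samples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with $\|x_i\|\le R$, we minimize

$$F(w)=\frac1n\sum_{i=1}^ne^{-p_i(w)},\qquad p_i(w)=y_i\sum_{j=1}^ma_j\,\sigma(\langle w^{(j)},x_i\rangle).$$

The hidden weights $w=(w^{(1)},\dots,w^{(m)})$ are trained, and the output weights $a\in\mathbb R^m\setminus\{0\}$ are fixed.

**Assumption 1 (Activation function).** We have $\sigma(s)=c_0s+\sigma_1(s)-\sigma_2(s)$, where $c_0\in\mathbb R$ and $\sigma_1,\sigma_2$ are convex and $\beta$-Lipschitz. Gradients are computed with $\sigma'=c_0+\sigma_1'-\sigma_2'$, for any fixed choice of subgradients. The constant $\ell\ge\beta$ satisfies $|\sigma'|\le\ell$.

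In other words, $\sigma'$ has bounded variation. Examples are ReLU, softplus, GELU, SiLU, tanh and their leaky versions. For a convex activation with $\alpha\le\sigma'\le\ell$ and $\alpha\ge 0$, we can take $\beta=(\ell-\alpha)/2$.

**Normalized GD.** Let $q_i(w)=e^{-p_i(w)}/\sum_ke^{-p_k(w)}$. The iterates are

$$w_{t+1}=w_t+\eta g_t,\qquad g_t=-\frac{\nabla F(w_t)}{F(w_t)}=\sum_iq_i(w_t)\nabla p_i(w_t).$$

The entropy of $q(w)$ is at most $\log n$, so

$$\min_ip_i\le\sum_iq_ip_i\le-\log F\le\min_ip_i+\log n. \tag{2}$$

## 2 Main Results

The following definitions make sense for arbitrary functions $p_i$. The first takes the place of the Hessian bound.

**Definition 1 (Convex control).** The model is *convexly controlled* with constants $0\le b\le h$ if two conditions hold. First, each $p_i$ is $h$-Lipschitz and $\|\nabla p_i\|\le h$. Second, there are convex $b$-Lipschitz functions $\omega_i$, with subgradients $\zeta_i(w)$, such that for all $v,w$,

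$$p_i(v)-p_i(w)-\langle\nabla p_i(w),v-w\rangle\le D_i(v,w):=\omega_i(v)-\omega_i(w)-\langle\zeta_i(w),v-w\rangle .$$

**Definition 2 (Aligned gradients).** A run is *$\mu$-aligned up to time $T$*, with $\mu>0$, if some $v^\star$ with $\|v^\star\|\le1$ satisfies $\langle g_t,v^\star\rangle\ge\mu$ for all $t<T$.

This is stronger than $\|\nabla F\|\ge\mu F$ along the run. It is, however, what the proof of that inequality establishes for linearly separable data.

**Definition 3 (Near-homogeneity).** A convexly controlled model is *$\kappa$-nearly homogeneous* if there are homogeneous functions $\bar p_i,\bar\omega_i$ with $|p_i-\bar p_i|\le\kappa$ and $|\omega_i-\bar\omega_i|\le\kappa$.

Definition 3 is needed only in Section 2.4.

### 2.1 Convergence Analysis of Training Loss

Put $\Lambda=C_1b\log(2n)$, where $C_1$ is the absolute constant fixed in Appendix A.

**Theorem 1 (Convergence of training loss).** Let the model be convexly controlled with constants $b,h$. Run normalized GD with any $\eta>0$ from any $w_0$, and suppose that the run is $\mu$-aligned up to time $T\ge1$. Then for all $\varepsilon\in(0,1]$ and $\theta\in(0,\frac12]$,

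$$\frac1{\eta T}\log\frac{F(w_0)}{F(w_T)}\ \ge\ (1-\varepsilon)\mu^2-\frac{\theta^2\Lambda^2}{\varepsilon}-23h^2\Big(\frac4T\Big)^{\theta/2}. \tag{3}$$

In particular,

$$F(w_T)\le e^{-(1-\varepsilon)\eta\mu^2T}F(w_0)\qquad\text{if}\quad T\ge T_0(\varepsilon):=4\Big(\frac{69h^2}{\varepsilon\mu^2}\Big)^{4+6\Lambda/(\varepsilon\mu)}. \tag{4}$$

**Remark 1.** The proof is in Appendix A. A single step may increase the loss, so we compare each iterate with the one $\tau$ steps earlier. The error in this comparison is a weighted average of the divergences $D_i$, and it can be large at any given scale $\tau$. Its sum over all scales, however, is a Hilbert transform of bounded functions. The error is therefore small at most scales.

**Remark 2.** For smooth models and small steps no burn-in is needed. Under the hypotheses of (1) we have $\nabla^2\log F\preceq HI$. The standard descent lemma then gives $F(w_{t+1})\le e^{-(1-\eta H/2)\eta\mu^2}F(w_t)$ for $\eta\le2/H$. Theorem 1 is aimed at larger steps and at models with no finite $H$.

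### 2.2 Two-Layer Neural Networks

We now verify the three definitions. The proofs for this section are in Appendix B.

**Lemma 2.** Let Assumption 1 hold.

1. The network is convexly controlled with $h=\ell R\|a\|$ and $b=\beta R\|a\|$.
2. Suppose that $\sigma'\ge\alpha>0$ and that $y_i\langle x_i,w^\star\rangle\ge\gamma>0$ for a unit vector $w^\star$ and all $i$. Then every run is $\mu$-aligned for all time, with $\mu=\alpha\gamma\|a\|$.
3. If $\sigma_1,\sigma_2$ are uniformly within $\kappa_0$ of homogeneous functions, then Definition 3 holds with $\kappa=2\kappa_0\|a\|_1$.

Part 2 is the computation behind Lemma 3 of Taheri and Thrampoulidis (2023). A decomposition as in part 3 exists whenever $\int|s|\,|d\sigma'(s)|<\infty$, which covers all the activations listed above. For ReLU and leaky-ReLU we have $\kappa=0$.

Combining Theorem 1 with Lemma 2 gives our main result.

**Theorem 3 (Linearly separable data).** Let Assumption 1 hold with $\sigma'\ge\alpha>0$, and let the data be linearly separable with margin $\gamma$. For every width, initialization, step-size $\eta>0$ and $\varepsilon\in(0,1)$,

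$$F(w_T)\le\exp\big(-(1-\varepsilon)\,\eta\,\alpha^2\gamma^2\|a\|^2\,T\big)\,F(w_0)$$

for all

$$T\ge4\Big(\frac{69\,\ell^2R^2}{\varepsilon\alpha^2\gamma^2}\Big)^{4+6C_1\beta R\log(2n)/(\varepsilon\alpha\gamma)}.$$

The threshold does not involve $\eta$. Hence, by increasing $\eta$, the loss can be made arbitrarily small at all iterates beyond a fixed time.

In the setting of Zhang et al. (2025), the perceptron argument of Novikoff (1962) also gives an improvement before this threshold.

**Proposition 4 (Best iterate).** Let $\sigma$ be leaky-ReLU with slopes $\alpha\in(0,1]$ and $1$. Let $R=1$, $|a_j|=1/m$ and $w_0=0$, and let the data have margin $\gamma$. If $z:=\alpha\gamma^2T\ge1$, then

$$\min_{t<T}F(w_t)\le\exp\Big(-\frac{\eta\alpha}{2m}(z-1)\Big).$$

In our normalization their exponent is $\frac{\eta\alpha}{4m}(z-1/z)$, which is smaller for every $z>1$.

### 2.3 Lower Bounds

The next two results show that the exponent, the condition on the activation and the long burn-in all reflect the behavior of the algorithm. They are proved in Appendix C.

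**Proposition 5.**

1. For all $\alpha\in(0,1]$, $\gamma>0$, $\eta>0$ and $m\ge1$, there is an instance of Theorem 3 with $F(w_T)=e^{-\eta\alpha^2\gamma^2\|a\|^2T}F(w_0)$ for all $T$.
2. There is a smooth activation with $1\le\sigma'\le9$ and bounded $\sigma''$ for which normalized GD, on two linearly separable points, has $F(w_T)=e^{3T}F(w_0)$ for all $T$.

Thus the conditions on the activation that lead to (1) are not by themselves enough for large steps.

**Theorem 6 (Burn-in).** Let $\sigma(s)=s+s_+$, and let $K\ge3$ and $N\ge2$ be integers. For every sufficiently large $\eta$ there are a linearly separable dataset with $n\le8KN$ and $R/\gamma\le48K^2$, a network of width $m=4K-2$ with $a_j=1/m$, and an initialization, such that

$$F(w_0)<F(w_1)<\dots<F(w_{N^K-1}).$$

For this activation and a fixed $\varepsilon$, the worst-case burn-in is therefore polynomial in $n$, with degree between $\Omega(\sqrt{R/\gamma})$ and $O\big((R/\gamma)\log(R/\gamma)\big)$. In particular, no bound polynomial jointly in $n$ and $R/\gamma$ holds for all initializations, even for the best iterate. The construction uses a large initialization and says nothing about $w_0=0$.

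### 2.4 Beyond Linear Separability

For a nearly homogeneous model, let $\Gamma(w)=\min_i\bar p_i(w)/\|w\|$. This is within $\kappa/\|w\|$ of the usual normalized margin. In the next theorem, $w_0$ can be any iterate of a longer run. The proofs are in Appendix D.

**Theorem 7 (Convergence after interpolation).** Let the model satisfy Definitions 1 and 3, and let $\eta,\mu>0$ and $\varepsilon\in(0,1)$. Let $J\ge40$ satisfy

$$\frac{J}{\log^2J}\ge\frac{C_2h^2\log^2(2n)}{\varepsilon\mu^2}.$$

Suppose that $\Gamma(w_0)\ge\mu$ and $h\|w_0\|\ge11e^J(\eta h^2+\kappa+\log n)$. Then for every $t\ge0$,

$$\Gamma(w_t)\ge(1-\varepsilon)\mu,\qquad\|\nabla F(w_t)\|\ge(1-\varepsilon)\mu F(w_t),\qquad F(w_t)\le e^{-(1-\varepsilon)(\mu\|w_0\|+\eta\mu^2t)}.$$

For data that are not linearly separable, Taheri and Thrampoulidis (2023) have the gradient lower bound for piecewise linear activations and the Hessian bound for smooth ones. The two cannot be combined in (1). Theorem 7 covers both kinds of activation, under its condition on the norm.

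Its hypotheses can be reached from a random start. We use the separability condition of Ji and Telgarsky (2020).

**Assumption 2 (Tangent-kernel margin).** We have $\|x_i\|=1$, and there is a measurable map $\bar v:\mathbb R^d\to\mathbb R^d$ with $\|\bar v\|\le1$ such that, for all $i$,

$$\mathbb E_{\xi\sim\mathcal N(0,I)}\big[y_i\langle\bar v(\xi),x_i\rangle\mathbf 1\{\langle\xi,x_i\rangle>0\}\big]\ge\gamma>0.$$

If no two inputs are parallel, the tangent kernel is positive definite (Du et al. 2019). The assumption then holds for every labeling, with some $\gamma>0$.

**Corollary 7.1 (Random initialization).** Let $\sigma$ be ReLU, let Assumption 2 hold, and let $m\ge C\gamma^{-2}\log(2n/\rho)$ be even, where $\rho\in(0,1)$. Initialize the neurons in independent pairs. Each pair has a common weight $s\xi$ with $\xi\sim\mathcal N(0,I)$, and output weights $\pm1/m$. For every $\eta>0$ there is a scale

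$$s_0=\Big(\frac\eta m+\log(2n)\Big)\exp\Big(\tilde O\big(d\gamma^{-6}\log^2(2n)\big)\Big)$$

such that, if $s\ge s_0$, then with probability at least $1-\rho$,

$$F(w_t)\le\exp\Big(-\frac{c\,\eta\gamma^6}{md}\,t\Big)\qquad\text{for all }t\ge(2n)^{C\gamma^{-1}\log(2/\gamma)}.$$

The scale $s_0$ is very large, but neither it nor the width depends on the training horizon. The plan of following a kernel phase by a margin phase comes from Chatterji et al. (2021) and Telgarsky (2023).

## 3 Conclusions

On linearly separable data, the last iterate of normalized GD on a two-layer network with a leaky activation converges at the optimal linear rate for every step-size. The worst-case delay is polynomial in the sample size, with a degree that must grow as the margin shrinks.

Several questions remain open. There is a quadratic gap between our two bounds on that degree, and the delay may be shorter from a small initialization. The thresholds of Section 2.4 may be far from optimal. We have also treated only the exponential loss and a fixed output layer.

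# Appendix

## A Proof of Theorem 1

### A.1 A Hilbert-transform bound

We use one classical result. For $r\ge3$, the Hilbert transform $\mathcal Hf(x)=\mathrm{p.v.}\int\frac{f(s)}{s-x}\,ds$ satisfies

$$\|\mathcal H\|_{L^2(\mathbb R;\ell_r)\to L^2(\mathbb R;\ell_r)}\le Cr. \tag{5}$$

Indeed, its norm on $L^r(\mathbb R)$ is $\pi\cot\frac\pi{2r}\le2r$ (Pichorides 1972), and by Fubini's theorem the same bound holds on $L^r(\mathbb R;\ell_r)$. The vector-valued Calderón–Zygmund theorem bounds the norm on $L^2(\mathbb R;\ell_r)$ by an absolute constant times one plus the norm on $L^r(\mathbb R;\ell_r)$ (Benedek et al. 1962; Grafakos 2014, Theorem 5.6.1).

For $\tau>0$ and a bounded measurable $f$ with compact support, define

$$\mathsf H_\tau f(t)=\sum_{l\in\mathbb Z}\frac{f(t+l\tau)}{l+1/2}.$$

**Lemma 8.** For real-valued $f_1,\dots,f_n$ as above,

$$\big\|\max_i|\mathsf H_\tau f_i|\big\|_{L^2}\le C_0\log(2n)\,\big\|\max_i|f_i|\big\|_{L^2}.$$

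For $f$ with values in a Euclidean space, $\|\mathsf H_\tau f\|_{L^2}\le C_0\log 2\,\|f\|_{L^2}$.

*Proof.* Let $(c_l)$ be a finitely supported sequence in $\ell_r$, and let $\varphi=\sum_lc_l\mathbf 1_{[l,l+1)}$. For $k\in\mathbb Z$ and $x\in[\frac14,\frac34]$,

$$\mathcal H\varphi(k+x)=\sum_lc_{k+l}\log\Big|\frac{l+1-x}{l-x}\Big| .$$

The logarithm differs from $1/(l+\frac12)$ by at most $C/(1+l^2)$. By (5) and Young's inequality, the map $c\mapsto\big(\sum_lc_{k+l}/(l+\frac12)\big)_k$ therefore has norm $O(r)$ on $\ell_2(\mathbb Z;\ell_r)$.

Apply this to $c_l=(f_i(t+l\tau))_{i\le n}$, square, and integrate over $t\in[0,\tau)$. For $r=3+\log n$, the $\ell_r$ and $\ell_\infty$ norms on $\mathbb R^n$ agree up to a factor $e$. This proves the first claim. The second follows by applying the case $n=1$ to each coordinate. ∎

We fix $C_1=4C_0$.

### A.2 Ascent over many scales

**Lemma 9.** Let $u$ be a path in Euclidean space, defined on $[0,S]$, with

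$$\mu|s-t|\le\|u(s)-u(t)\|\le G|s-t|,\qquad 0\le\mu\le G.$$

Let $\psi:[0,S]\to\mathbb R$ be $G^2$-Lipschitz, and let $\omega_1,\dots,\omega_n$ be $b$-Lipschitz with $b\le G$. Let $q(t)$ be probability vectors and $\zeta(t)$ vectors of norm at most $b$, both measurable in $t$. Put

$$D(s,t)=\sum_iq_i(t)\big[\omega_i(u(s))-\omega_i(u(t))\big]-\langle\zeta(t),u(s)-u(t)\rangle .$$

Suppose that for some $\delta>0$, almost every $t$ and all $s$,

$$D(s,t)\ge-\delta,\qquad\psi(s)\le\psi(t)+\langle\dot u(t),u(s)-u(t)\rangle+D(s,t)+\delta. \tag{6}$$

Then for all $\varepsilon\in(0,1]$ and $\theta\in(0,\frac12]$,

$$\frac{\psi(S)-\psi(0)}S\ge(1-\varepsilon)\mu^2-\frac{\theta^2\Lambda^2}\varepsilon-23G^2\Big(\frac\delta{G^2S}\Big)^{\theta/2}.$$

*Proof.* Measure time in units of $S$, space in units of $GS$, and function values in units of $G^2S$. This divides $\mu$, $b$ and $\zeta$ by $G$, and $\delta$ by $G^2S$. So we may assume $S=G=1$.

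Let $\Delta=\psi(1)-\psi(0)\ge-1$. The claim is trivial if $\delta\ge1$, so assume $\delta<1$.

Extend $u$ and $\psi$ to $\mathbb R$ by their endpoint values. Then (6) holds for all real $s$ and almost every $t\in[0,1]$. For $|s-t|=\tau$ we have $|D(s,t)|\le2\tau$, and $\psi(s)-\psi(t)$ and the inner product in (6) are each at most $\tau$ in absolute value. Hence (6) remains true with $\delta$ replaced by $\delta_\tau=\min(\delta,4\tau)$.

Define

$$V(\tau)=\int_{\mathbb R}\|u(t+\tau)-u(t)\|^2dt,\qquad E(\tau)=\frac{V(\tau)}{\tau^2},$$

$$B(\tau)=\int_0^1\big[D(t+\tau,t)+\delta_\tau\big]dt+\int_0^1\big[D(t-\tau,t)+\delta_\tau\big]dt .$$

Both integrals in $B$ are non-negative. For $\tau\le1$ we have $\mu^2(1-\tau)\le E(\tau)\le1$, where the upper bound follows from $\|\dot u\|_{L^2}\le1$.

Let $\tau_0=\sqrt\delta$. We average over scales using

$$\operatorname{Av}[f]=\theta\tau_0^{-\theta}\int_0^{\tau_0}f(\tau)\,\tau^{\theta-1}d\tau .$$

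*Step 1: the gain at each scale.* For $0<\tau\le1$,

$$\int_0^1[\psi(t)-\psi(t-\tau)]\,dt=\int_{1-\tau}^1\psi-\tau\psi(0)\le\tau\Delta+\frac{\tau^2}2,$$

$$\int_0^1\langle\dot u(t),u(t)-u(t-\tau)\rangle\,dt=\frac{V'(\tau)}2 .$$

Integrating the second inequality of (6) over $t$, with $s=t-\tau$, therefore gives

$$\Delta+\frac\tau2\ge\frac{V'(\tau)}{2\tau}-\frac{B(\tau)}\tau .$$

Average this inequality and integrate the $V'$ term by parts. The boundary term at zero vanishes because $V(\tau)\le\tau^2$. We obtain

$$\Delta+\frac{\tau_0}2\ge\mathcal E-\operatorname{Av}[B/\tau],\qquad\mathcal E:=\frac\theta2E(\tau_0)+\Big(1-\frac\theta2\Big)\operatorname{Av}[E]. \tag{7}$$

Note that $\mathcal E\ge\mu^2-\tau_0$ and $\mathcal E\ge\frac34\operatorname{Av}[E]$.

*Step 2: the error summed over scales.* Let $f$ be continuous on $\mathbb R$ and constant on each side of $[0,1]$. Write $f_\tau=f(\cdot+\tau)-f$. Since $\sum_{k>l}(k^2-\frac14)^{-1}=(l+\frac12)^{-1}$ for $l\ge0$, telescoping gives

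$$\sum_{k\ge1}\frac{f(t+k\tau)+f(t-k\tau)-2f(t)}{k^2-1/4}=\mathsf H_\tau f_\tau(t).$$

Apply this to $u$ and to each $\omega_i\circ u$. We have $|(\omega_i\circ u)_\tau|\le b\|u_\tau\|$ pointwise. Cauchy–Schwarz on $[0,1]$ and Lemma 8 then yield

$$\sum_{k\ge1}\frac{B(k\tau)-2\delta_{k\tau}}{k^2-1/4}\le\int_0^1\Big(\max_i|\mathsf H_\tau(\omega_i\circ u)_\tau|+b\|\mathsf H_\tau u_\tau\|\Big)dt\le\frac\Lambda2\sqrt{V(\tau)} .$$

Because $B\ge0$, it follows that

$$\sum_{k\ge1}\frac{B(k\tau)}{k^2}\le\frac\Lambda2\,\tau\sqrt{E(\tau)}+\frac83\sum_{k\ge1}\frac{\delta_{k\tau}}{k^2}.$$

Multiply by $\tau^{\theta-2}$ and integrate over $(0,\tau_0]$. The $k$th term on the left becomes $k^{-1-\theta}\int_0^{k\tau_0}B(\tau)\tau^{\theta-2}d\tau$, and the terms of the last sum transform in the same way. With $Z=\sum_kk^{-1-\theta}\ge1/\theta$, and using $B\ge0$ again, we get

$$Z\int_0^{\tau_0}B\,\tau^{\theta-2}d\tau\le\frac\Lambda2\int_0^{\tau_0}\sqrt E\,\tau^{\theta-1}d\tau+\frac83Z\int_0^\infty\delta_\tau\,\tau^{\theta-2}d\tau .$$

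The last integral equals $4(\delta/4)^\theta/(\theta(1-\theta))$, which is at most $8\delta^\theta/\theta$. Divide by $Z$, multiply by $\theta\tau_0^{-\theta}$, and apply Jensen's inequality:

$$\operatorname{Av}[B/\tau]\le\frac{\theta\Lambda}2\sqrt{\operatorname{Av}[E]}+\frac{64}3\delta^{\theta/2}\le\varepsilon\mathcal E+\frac{\theta^2\Lambda^2}\varepsilon+\frac{64}3\delta^{\theta/2}. \tag{8}$$

*Step 3: conclusion.* Insert (8) into (7). The claim follows from $\mathcal E\ge\mu^2-\tau_0$, $\tau_0\le\delta^{\theta/2}$ and $\frac{64}3+\frac32<23$. ∎

**Change of base point.** We apply Lemma 9 to piecewise linear paths, with $\psi=\Psi\circ u$ for a $G$-Lipschitz function $\Psi$, and with $q,\zeta$ constant on each piece. Consider a piece of duration $\lambda$ that starts at $u_k$, and a time $t$ in that piece. Then $\|u(t)-u_k\|\le G\lambda$.

Replacing the base point $u_k$ by $u(t)$ changes $D$ by at most $2G^2\lambda$. It changes $\Psi(u_k)+\langle\dot u(t),u(s)-u_k\rangle$ by at most the same amount. So it suffices to verify (6) with base point $u_k$ and then add $4G^2\lambda$ to $\delta$.

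### A.3 Completing the proof

Let $\Psi=-\log F$, which is $h$-Lipschitz. The function $p\mapsto-\log(\frac1n\sum_ie^{-p_i})$ is concave with gradient $q$. By Definition 1, for every $v$,

$$\Psi(v)\le\Psi(w_k)+\langle g_k,v-w_k\rangle+\sum_iq_i(w_k)D_i(v,w_k),$$

and the last sum is non-negative.

Let $u$ be the piecewise linear path with $u(k\eta)=w_k$, so that $\dot u=g_k$ on the $k$th piece. On that piece take $q=q(w_k)$ and $\zeta=\sum_iq_i(w_k)\zeta_i(w_k)$. For $s>t$, alignment gives

$$\|u(s)-u(t)\|\ge\langle u(s)-u(t),v^\star\rangle\ge\mu(s-t).$$

Lemma 9 applies with $G=h$, $S=\eta T$ and $\delta=4\eta h^2$, and gives (3).

To obtain (4), use (3) with $\varepsilon/3$ in place of $\varepsilon$ and with $\theta=(2+3\Lambda/(\varepsilon\mu))^{-1}$. For $T\ge T_0(\varepsilon)$, each of the two error terms is at most $\varepsilon\mu^2/3$. ∎

## B Proofs for Section 2.2

### B.1 Proof of Lemma 2 and Theorem 3

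The $j$th block of $\nabla p_i(w)$ is $y_ia_j\sigma'(\langle w^{(j)},x_i\rangle)x_i$, which gives $h=\ell R\|a\|$.

Let $\sigma_{ij}=\sigma_1$ if $y_ia_j\ge0$, and $\sigma_{ij}=\sigma_2$ otherwise. Put

$$\omega_i(w)=\sum_j|a_j|\,\sigma_{ij}(\langle w^{(j)},x_i\rangle),$$

and define $\zeta_i$ from the chosen subgradients. The function $\omega_i$ is convex and $\beta R\|a\|$-Lipschitz.

The difference $\omega_i-p_i$ is a linear function plus the same sum with $\sigma_1$ and $\sigma_2$ exchanged. It is therefore convex, with subgradient $\zeta_i-\nabla p_i$. Its subgradient inequality is the inequality of Definition 1. This proves part 1.

For part 2, take $v^\star=(a_jw^\star)_{j\le m}/\|a\|$. For all $i$ and $w$,

$$\langle\nabla p_i(w),v^\star\rangle=\frac{y_i\langle x_i,w^\star\rangle}{\|a\|}\sum_ja_j^2\,\sigma'(\langle w^{(j)},x_i\rangle)\ge\alpha\gamma\|a\|. \tag{9}$$

Each $g_t$ is a convex combination of these gradients.

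For part 3, replace $\sigma_1,\sigma_2$ by their homogeneous approximations in $p_i$ and $\omega_i$.

Theorem 3 is (4) with these values of $h$, $b$ and $\mu$. ∎

### B.2 Proof of Proposition 4

Let

$$c_{tj}=\sum_iq_i(w_t)\,\sigma'(\langle w_t^{(j)},x_i\rangle)\in[\alpha,1],\qquad A=\frac1m\sum_{t<T}\sum_jc_{tj}\ge\alpha T .$$

The $j$th block of $g_t$ has norm at most $c_{tj}/m$, so $\sum_{t<T}\|g_t\|^2\le A/m$. The identity in (9) gives $\|w_T\|\ge\langle w_T,v^\star\rangle\ge\eta\gamma A/\sqrt m$. By homogeneity and (2), $\langle g_t,w_t\rangle\le-\log F(w_t)$.

Expanding $\|w_T\|^2$ step by step, we find

$$\frac{\eta^2\gamma^2A^2}m\le-2\eta\sum_{t<T}\log F(w_t)+\frac{\eta^2A}m .$$

The average of $-\log F(w_t)$ over $t<T$ is thus at least $\frac{\eta A}{2mT}(\gamma^2A-1)\ge\frac{\eta\alpha}{2m}(z-1)$. ∎

## C Proofs for Section 2.3

### C.1 Proof of Proposition 5

For part 1, take the single sample $x=\gamma\in\mathbb R$ with $y=1$. Use leaky-ReLU with slopes $\alpha$ and $1$, output weights $a_j=-1/m$, and negative initial weights. The weights stay negative, and $p_1$ increases by exactly $\eta\alpha^2\gamma^2\|a\|^2$ per step.

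For part 2, let $\sigma'(s)=2$ for $s\ge1$ and $\sigma'(s)=5-4\cos(\pi s/3)$ for $s\le0$. Interpolate smoothly with values in $[1,9]$. Take $x_1=(1,3)$ and $x_2=(1,-3)$, both with label $1$, and set $a_1=a_2=\frac12$ and $\eta=4$.

Start the two neurons at $(3,3)$ and $(3,-3)$. We claim that $w_t=(t+1)w_0$. At such a point $q_1=q_2=\frac12$ by symmetry. The pre-activations are $12(t+1)$ and $-6(t+1)$, where the slopes are $2$ and $1$. The neurons therefore move by $2x_1+x_2=(3,3)$ and $x_1+2x_2=(3,-3)$, which proves the claim.

The mean of $\sigma'$ over a period on the negative axis is $5$. So each $p_i$ changes by $\frac12(2\cdot12-5\cdot6)=-3$ per step. ∎

### C.2 Proof of Theorem 6

All labels are $+1$. We first build an ideal system, corresponding to $\eta=\infty$, in which the neurons act as a counter with $K$ digits. We then show that normalized GD follows it. Comparisons of this kind with a perceptron limit appear in Tyurin (2025) and Musat and Boumal (2026).

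**The ideal system.** There are neurons $u_j\in\mathbb R^3$, samples $z_i\in\mathbb R^3$ and fixed offsets $o_{ij}\in\mathbb R$. The *score* of sample $i$ is

$$P_i=\sum_j\sigma(\langle u_j,z_i\rangle+o_{ij}).$$

Let $I_t$ be the set of samples of minimal score at time $t$. A step adds $\sum_{i\in I_t}\sigma'(\langle u_j,z_i\rangle+o_{ij})\,z_i$ to $u_j$. We arrange the following, for a constant $P_*$.

> $(\ast)$ For $0\le t<N^K$, the set $I_t$ has $2K+2$ elements, none of their pre-activations is zero, and their score is $P_*-2t$.

Neurons come in pairs $(\pm X,Y)\in\mathbb R\times\mathbb R^2$, which we call *channels*. Samples come in pairs $(\pm r,z')$. We choose the offsets symmetrically, so that both samples of a pair see the same two pre-activations in a channel:

$$\pm rX+\langle z',Y\rangle+o^\pm .$$

In particular, the two samples have equal scores. Let $\lambda^\pm\in\{1,2\}$ be the slopes at these pre-activations. Call $\lambda^+-\lambda^-$ the *push* and $\lambda^++\lambda^-$ the *count*. A pair in $I_t$ adds $r\cdot\text{push}$ to $X$ and $\text{count}\cdot z'$ to $Y$, and it preserves the mirror form of the channel.

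**The samples.** Pairs have types $1,\dots,K+1$. Put $\nu=(K+2)^{-1/2}$ and $v=1+\frac1{10K}$. For $k\le K$, a pair of type $k$ has

$$r_k=11K-k,\qquad z'=(\nu,0).$$

The single pair of type $K+1$ has

$$r_{K+1}=10K-v,\qquad z'=(-(K+1)\nu,\varrho),$$

where $\varrho>0$ is defined by

$$(8K+1)\varrho^2=r_{K+1}v-3K-5. \tag{10}$$

Since $r_{K+1}v\in[10K-1,10K]$, we have $\varrho\in[\frac12,1]$.

The vector $(0,1,2(K+2)\nu)$ has norm $\sqrt{4K+9}$, and its inner product with every sample is at least $\nu$. The margin is therefore at least $1/(4K)$.

**The intended trajectory.** The channels are divided into levels.

- Each level $l<K$ has two channels. Their $X$-values form a point $X_l(t)\in\mathbb R^2$ that starts at the origin and runs at unit speed around the boundary of $[0,N^l]^2$. Both channels have $Y(t)=(0,2\varrho)\,t$.
- Level $K$ has one channel, with $X(t)=vt$ and $Y(t)=(-(K+2)\nu,3\varrho)\,t$.

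This uses $4K-2$ neurons. For a pair of type $k\le K$, the term $\langle z',Y(t)\rangle$ equals $0$ in the levels below $K$, and $-t$ in level $K$. So a channel below level $K$ contributes to its score a constant plus

$$(r_kX+o^+)_++(-r_kX+o^-)_+ .$$

Call a channel *off* for a pair if both pre-activations are negative for all $t<N^K$. It then has push $0$ and count $2$. Call it *on* if both are positive throughout, so that it has push $0$ and count $4$. Either state can be imposed by large offsets. For types $k\le K$, an on or off channel below level $K$ contributes a constant, and an off channel in level $K$ contributes a constant minus $2t$.

**The offsets of types $k\le K$.** Let $L=N^{k-1}$. We include one pair of type $k$ for each multiple $t_0$ of $L$ in $[0,4N^k)$ if $k<K$, and in $[0,N^K)$ if $k=K$. Hence

$$n=2\big(4N(K-1)+N+1\big)\le8KN.$$

Write $\tau=t-t_0$. If $k<K$, reduce $\tau$ modulo $4N^k$ into $[-2N^k,2N^k)$. The pair is *scheduled* when $0\le\tau<L$. At each time exactly one pair of each type is scheduled. All channels are off for this pair, except as follows.

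*(a) Level $k$, when $k<K$.* For $0\le\tau\le L$, the point $X_k$ moves along one side of its square, in a direction $\mathbf v$. Let $\Delta X=X_k(t)-X_k(t_0)$. Choose the offsets so that level $k$ contributes a constant plus $r_kA$, where

$$A=\big|\langle\mathbf v,\Delta X\rangle+\tfrac18\big|-\tfrac18+\big(|\langle\mathbf v^\perp,\Delta X\rangle|-\tfrac18\big)_+ .$$

When the pair is scheduled, the moving channel has a unit push along the motion and count $3$. The resting channel has push $0$ and count $2$.

On the boundary of the square, $\|\Delta X\|_1\ge\min(|\tau|,N^k)$. Therefore

$$A=\tau\ \text{ for }0\le\tau<L,\qquad A\ge\min(|\tau|,L)-\tfrac38\ \text{ always.} \tag{11}$$

*(b) Level $K$, when $k=K$.* Since $r_Kv-1=r_K$, we can make the two pre-activations equal to $r_K(\tau+\frac18)$ and $-(r_K+2)(\tau+\frac18)$. The channel then contributes a constant plus $-2t+r_KA$, where

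$$A=\big|\tau+\tfrac18\big|-\tfrac18+\tfrac2{r_K}\big(-\tau-\tfrac18\big)_+ .$$

This also satisfies (11). When the pair is scheduled, the push is $+1$ and the count is $3$.

*(c) Level $k-1$, when $k\ge2$.* For $0\le\tau\le L$, the point $X_{k-1}$ traverses one full side of its square, in a direction $\mathbf f$. Let

$$\chi=\langle\mathbf f,X_{k-1}(t)-X_{k-1}(t_0)\rangle\in\{0,\dots,L\}.$$

Then $\chi=\tau$ for $0\le\tau\le L$, and $\chi=0$ for $-L\le\tau\le0$.

Turn the resting channel on. Let the moving channel contribute a constant plus $r_k|\chi-L+\frac12|$. As $\chi$ is an integer, this equals a constant minus $r_k\min(\chi,L-1)$. When the pair is scheduled, the moving channel has a unit push against the motion and count $3$.

Altogether, with $\chi=0$ for $k=1$, the score of the pair is

$$\text{const}-2t+r_k\big[A-\min(\chi,L-1)\big].$$

By (11), the bracket is zero when the pair is scheduled. Otherwise it is at least $\frac58$. Indeed, for $-L\le\tau\le-1$ we have $\chi=0$ and $A\ge\frac58$, while for $|\tau|\ge L$ we have $A\ge L-\frac38$.

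**The offsets of type $K+1$.** This pair is always scheduled. Its channels below level $K$ are off. In level $K$, large offsets impose $\lambda^+=1$ and $\lambda^-=2$, so the push is $-1$ and the count is $3$. By (10), its score changes in each step by

$$(2K-2)\cdot4\varrho^2-r_{K+1}v+3(K+1+3\varrho^2)=-2 .$$

Since $K\ge3$, every pair of every type has an off channel. By lowering the offsets in that channel, we make all the additive constants equal to one value $P_*$. Along the intended trajectory, $I_t$ then consists exactly of the scheduled pairs, and none of their pre-activations is zero.

**The scheduled pairs generate the intended trajectory.** Consider a level $l<K$. Only types $l$ and $l+1$ push there. The moving channel advances by $r_l-r_{l+1}=1$, and the resting channel does not move.

The counts of types $l$ and $l+1$ are $3+3$ in the moving channel and $2+4$ in the resting one. So in both channels the counts of types $1,\dots,K$ add up to $2K+2$. Type $K+1$ has count $2$. Thus $Y$ changes by

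$$(2K+2)(\nu,0)+2\big(-(K+1)\nu,\varrho\big)=(0,2\varrho).$$

In level $K$, the value $X$ changes by $r_K-r_{K+1}=v$, and $Y$ changes by

$$(2K+1)(\nu,0)+3\big(-(K+1)\nu,\varrho\big)=\big(-(K+2)\nu,3\varrho\big).$$

This proves $(\ast)$ by induction on $t$.

**Passing to normalized GD.** Let $\mathbf e_i$ be the standard basis of $\mathbb R^n$, and take $x_i=(z_i,e^{-\eta}\mathbf e_i)$. These points have $R\le12K$ and $\gamma\ge1/(4K)$.

Put $\lambda=\eta/(m(2K+2))$ and write the weights as

$$w^{(j)}=\lambda\big(u_j,\ e^\eta(o_{ij})_{i\le n}\big).$$

Initialize $(u,o)$ at the ideal values. Then $p_i=\lambda P_i/m$. A step of normalized GD adds $(2K+2)\sum_iq_i\,\sigma'(\langle u_j,z_i\rangle+o_{ij})\,z_i$ to $u_j$, and changes each offset by $O(e^{-2\eta})$. From here on, constants depend only on $K$ and $N$.

Let $\mathrm{err}_t$ be the distance from $(u,o)$ to its ideal value at time $t$. Suppose that $\eta$ is large and $\eta\,\mathrm{err}_t\le1$. By $(\ast)$, the samples in $I_t$ have their ideal slopes, and their weights are

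$$q_i=\frac1{2K+2}+O(\eta\,\mathrm{err}_t+e^{-c\eta}).$$

All other samples have weight $O(e^{-c\eta})$. Hence $\mathrm{err}_{t+1}\le C(\eta\,\mathrm{err}_t+e^{-c\eta})$.

Since $\mathrm{err}_0=0$ and the horizon is fixed, $\eta\,\mathrm{err}_t\to0$ as $\eta\to\infty$, for all $t<N^K$. Consequently

$$\log F(w_t)=\log\frac{2K+2}n-\frac\lambda m(P_*-2t)+o(1),$$

which is strictly increasing in $t$ for large $\eta$. ∎

## D Proofs for Section 2.4

### D.1 Proof of Theorem 7

We have $\bar p_i(w)=\lim_{r\to\infty}p_i(rw)/r$, so $\bar p_i$ is $h$-Lipschitz. Likewise $\bar\omega_i$ is $b$-Lipschitz. In particular, $\mu\le h$.

**Rescaling.** We view the run as ascent on a regularized margin, using the change of variables familiar from Pegasos (Shalev-Shwartz et al. 2007). Put

$$r_t=\frac{\|w_0\|}\mu+\eta t,\qquad u_t=\frac{w_t}{r_t},\qquad\lambda_t=\frac\eta{r_{t+1}}\in(0,1).$$

Then $u_{t+1}=u_t+\lambda_t(g_t-u_t)$, and all the $u_t$ lie in the ball of radius $h$. On this ball the function

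$$\Psi(u)=\min_i\bar p_i(u)-\tfrac12\|u\|^2$$

is $G$-Lipschitz with $G=2h$. Also $\|g_t-u_t\|\le G$ and $\Psi(u_0)\ge\mu^2/2$.

Fix $t$, write $q_i=q_i(w_t)$, and define

$$\bar D_t(v)=\sum_iq_i\big[\bar\omega_i(v)-\bar\omega_i(u_t)-\langle\zeta_i(w_t),v-u_t\rangle\big].$$

Then $r_t\bar D_t(v)$ is within $2\kappa$ of the non-negative number $\sum_iq_iD_i(r_tv,w_t)$. So $\bar D_t\ge-2\kappa/r_t$. By Definition 1 and (2),

$$\begin{aligned}r_t\min_i\bar p_i(v)&\le\kappa+\sum_iq_ip_i(r_tv)\\&\le r_t\Big[\min_i\bar p_i(u_t)+\langle g_t,v-u_t\rangle+\bar D_t(v)\Big]+4\kappa+\log n .\end{aligned}$$

Together with the concavity of $-\frac12\|\cdot\|^2$, this gives

$$\Psi(v)\le\Psi(u_t)+\langle g_t-u_t,v-u_t\rangle+\bar D_t(v)+\frac{4\kappa+\log n}{r_t}.$$

Interpolate the $u_t$ linearly, giving step $t$ the duration $\lambda_t$. After the change of base point, (6) holds during step $t$, for the functions $\bar\omega_i$, with

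$$\delta=\frac{16(\eta h^2+\kappa+\log n)}{r_t}.$$

**Summing the losses.** Since $\lambda_k\le\log(r_{k+1}/r_k)$, step $t$ starts no later than time $\log(r_t/r_0)$. A step that meets the time interval $[j,j+1]$ starts after time $j-1$, and so has $r_t\ge r_0e^{j-1}$. Using $r_0\ge\|w_0\|/h$ and the hypothesis on $\|w_0\|$, we can take $\delta/G^2=e^{-x}$ on this interval, where $x=J+j$.

Apply Lemma 9 on $[j,j+S]$ for any $S\in(0,1]$. In that lemma take $\mu=0$, $\varepsilon=1$ and $\theta=4\log x/x\le\frac12$. Since $S^{1-\theta/2}\le1$, the value of $\Psi$ falls by at most

$$\frac{16\Lambda^2\log^2x+92h^2}{x^2}.$$

The sum of these bounds over $j\ge0$ is at most $Ch^2\log^2(2n)\log^2J/J$. This is at most $\varepsilon\mu^2/8$ if $C_2$ is large enough. Hence, for all $t$,

$$\min_i\bar p_i(u_t)\ge\tfrac12\big[(1-\tfrac\varepsilon4)\mu^2+\|u_t\|^2\big]\ge(1-\tfrac\varepsilon4)\mu\|u_t\| .$$

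So $w_t\ne0$ and $\Gamma(w_t)\ge(1-\frac\varepsilon4)\mu$.

**Growth of the norm.** Use Definition 1 with $v=2w$, and then the subgradient inequality for $\omega_i$ evaluated at $0$:

$$p_i(2w)-p_i(w)-\langle\nabla p_i(w),w\rangle\le\omega_i(2w)-2\omega_i(w)+\omega_i(0)\le4\kappa .$$

Thus $\langle\nabla p_i(w),w\rangle\ge\bar p_i(w)-6\kappa$. For $C_2$ large, the hypotheses give $6\kappa\le he^{-J}\|w_0\|\le\frac\varepsilon4\mu\|w_0\|$. Whenever $\|w_t\|\ge\|w_0\|$, we therefore have

$$\Big\langle g_t,\frac{w_t}{\|w_t\|}\Big\rangle\ge(1-\tfrac\varepsilon2)\mu .$$

By induction, $\|w_t\|\ge\|w_0\|+(1-\frac\varepsilon2)\eta\mu t$ for all $t$. The last display then also gives the gradient bound. Finally, by (2),

$$-\log F(w_t)\ge\Gamma(w_t)\|w_t\|-\kappa\ge(1-\tfrac\varepsilon2)\mu\|w_t\|\ge(1-\varepsilon)\big(\mu\|w_0\|+\eta\mu^2t\big).\qquad∎$$

### D.2 Proof of Corollary 7.1

Here $h=m^{-1/2}$, $b=h/2$ and $\kappa=0$. The paired initialization gives $F(w_0)=1$.

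Write $w_0^{(j)}=s\xi_j$. A standard Gaussian lies in $[-\gamma/8,\gamma/8]$ with probability at most $\gamma/8$. By Hoeffding's inequality over the $m/2$ independent pairs, a chi-square tail bound and a union bound, the following hold with probability at least $1-\rho$:

- For each $i$, we have $\frac1m\sum_jy_i\langle\bar v(\xi_j),x_i\rangle\mathbf 1\{\langle\xi_j,x_i\rangle>0\}\ge\frac34\gamma$.
- For each $i$, at most $\gamma m/4$ neurons have $|\langle\xi_j,x_i\rangle|\le\gamma/8$.
- We have $\|w_0\|\le2s\sqrt{md}$.

**First phase.** Each neuron moves by at most $\eta/m$ per step. Up to time $T_1=\lfloor\gamma sm/(8\eta)\rfloor$, at most $\gamma m/4$ neurons can therefore change their activation on a given sample. With $v^\star=m^{-1/2}(\operatorname{sign}(a_j)\bar v(\xi_j))_{j\le m}$, the run is $\frac\gamma{2\sqrt m}$-aligned up to time $T_1$.

Theorem 1 with $\varepsilon=\frac12$ gives

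$$-\log F(w_t)\ge\frac{\eta\gamma^2t}{8m}\qquad\text{for }T_0\le t\le T_1, \tag{12}$$

where $T_0\le(2n)^{C\gamma^{-1}\log(2/\gamma)}$.

For $s\ge s_0$ we have $T_1\ge\max(T_0,\gamma sm/(16\eta))$. By (2) and (12),

$$\min_ip_i(w_{T_1})\ge\frac{\gamma^3s}{128}-\log n\ge\frac{\gamma^3s}{256}.$$

Also $\|w_{T_1}\|\le3s\sqrt{md}$. Therefore

$$\Gamma(w_{T_1})\ge\mu':=\frac{\gamma^3}{768\sqrt{md}},\qquad h\|w_{T_1}\|\ge\frac{\gamma^3s}{256}.$$

**Second phase.** Apply Theorem 7 at $w_{T_1}$ with margin $\mu'$ and $\varepsilon=\frac12$. We can take $J=\tilde O(d\gamma^{-6}\log^2(2n))$, and the condition on the norm holds for $s\ge s_0$.

Since $\|w_{T_1}\|\ge\sqrt m\,\gamma^3s/256\ge\eta\mu'T_1$, the theorem gives $-\log F(w_t)\ge\eta\mu'^2t/2$ for all $t\ge T_1$. By (12), the same bound holds for $T_0\le t\le T_1$. ∎
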